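# The Exact Cost of Projection for Bayesian Inference in Function Space with Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close projected Langevin sampling (PLS) is to the optimal $M$-dimensional variational approximation when the negative log likelihood is a sum of $N$ convex, $1$-Lipschitz losses. Wild et al. (2025) bound the Kullback–Leibler divergence between the two by $N^2R_M/2$, where $R_M$ is the discarded prior variance. For Matérn-type priors on the torus, with $R_M\asymp M^{-2\beta}$, we find the worst-case divergence up to constant factors, for all $M\le N$ and in every input dimension. As $M$ grows, it scales first like $R_M^{1/2}$, then like $R_M^2$, and finally like $R_M^{3/2}$. It vanishes if and only if $M\gg N^{(4\beta+1)/(4\beta(\beta+1))}$, with an extra factor $(\log N)^{1/(4\beta)}$ in dimension one. The earlier bound requires $M\gg N^{1/\beta}$. No adversarial data are needed for the lower bound: if $\beta>1$, the Bayesian support vector machine with independent noisy labels attains the worst-case order at every $M$. The upper bound rests on a variance inequality for the Laplacian of a convex potential, which controls the effect of kinks without any estimate on the decay of posterior correlations.

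## 1 Introduction

Scalable inference with a Gaussian prior on functions usually updates $M$ linear features and leaves everything else at its conditional prior (Titsias, 2009). The best law for these features is known, but it involves averaging the loss over the discarded part of the function (Hensman et al., 2015). Projected Langevin sampling, introduced by Wild, Wu, Sejdinovic and Knoblauch (2025), uses the leading Karhunen–Loève coefficients as features and omits the averaging. Its central guarantee is that the omission costs little in Kullback–Leibler (KL) divergence for convex Lipschitz losses.

That guarantee comes without a lower bound, so it does not tell us how many features PLS needs. A Taylor expansion cannot settle the matter, because the class includes the hinge and quantile losses. Averaging changes these losses mainly near their kinks, and the answer depends on how the posterior behaves there. We resolve the question in three steps:

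1. In Section 3, we connect PLS to the optimal approximation by running the heat equation on the losses, and bound the divergence along this path by local quantities.
2. In Section 4.2, we evaluate these quantities and obtain a bound that is uniform over all convex Lipschitz losses (Theorem 3).
3. In Section 4.3, we show that standard models attain this bound (Theorem 4), which identifies the number of features that is necessary and sufficient (Corollary 5).

Section 2 describes the setting and summarises the results. All proofs are in the appendices.

## 2 Projected Inference in Function Space

### 2.1 PLS and the Optimal Approximation

Let $(\lambda_j,b_j)$ be the eigenpairs of the integral operator of a kernel $k$ on $L^2(\nu)$, with the $b_j$ orthonormal. The prior of Wild et al. (2025) is the law of $F=\sum_j\lambda_j\xi_jb_j$, where the $\xi_j$ are independent standard Gaussians. It lives on the reproducing kernel Hilbert space of $k$ when $\sum_j\lambda_j<\infty$.

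The posterior $\Pi_{\mathrm B}$ has density proportional to $\exp\{-\sum_{n=1}^Nc_n(f(x_n))\}$ with respect to the prior. Here $c_n=c(y_n,\cdot)$ is the loss of the $n$-th observation. We write $\mathcal C$ for the set of all $N$-tuples $c=(c_n)$ of convex, $1$-Lipschitz functions on $\mathbb R$.

Let $J$ index the $M$ largest eigenvalues. For $u\in\mathbb R^M$, put
$$f_u=\sum_{j\in J}\lambda_ju_jb_j,\qquad a_n=(\lambda_jb_j(x_n))_{j\in J},\qquad f_n=f_u(x_n)=\langle a_n,u\rangle .$$
For the kernels we study, the discarded part $\sum_{j\notin J}\lambda_j\xi_jb_j$ has the same variance
$$\sigma^2=R_M=\sum_{j\notin J}\lambda_j^2$$
at every point. Given a law $\tau$ on $\mathbb R^M$, let $\Pi_\tau$ be the law of $f_U$ plus an independent copy of the discarded part, where $U\sim\tau$.

Write $\phi_t$ for the $\mathcal N(0,t)$ density, and set $c_{n,t}=c_n*\phi_t$ and $c_{n,0}=c_n$. Define
$$V_t(u)=\tfrac12|u|^2+\sum_{n=1}^Nc_{n,t}(f_n),\qquad \pi_t\propto e^{-V_t}.\tag{1}$$
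PLS targets $\Pi_\infty=\Pi_{\pi_0}$. The minimiser of $\mathrm{KL}(\Pi_\tau,\Pi_{\mathrm B})$ is $\Pi_M^*=\Pi_{\pi_{\sigma^2}}$ (Wild et al., 2025, Theorem 1). Our object of study is the excess divergence
$$\mathcal E(c):=\mathrm{KL}(\Pi_\infty,\Pi_M^*)=\mathrm{KL}(\pi_0,\pi_{\sigma^2}).\tag{2}$$
The summed loss is $\kappa$-Lipschitz on $\mathbb R^N$ with $\kappa=\sqrt N$. Theorem 2 of Wild et al. (2025) therefore gives
$$\mathcal E(c)\le\tfrac12N^2R_M\qquad\text{for all }c\in\mathcal C.\tag{3}$$

### 2.2 Contributions

- We find the **exact worst-case order** of $\mathcal E(c)$ for Matérn-type priors. It is governed by $d=N^{1/(1+\beta)}$, which is larger than the effective dimension $N^{1/(1+2\beta)}$ of Gaussian regression.
- We give **standard models that attain this order**, so no bound valid on $\mathcal C$ can improve ours by more than a constant.
- We compare the excess with the **unavoidable error** $\mathrm{KL}(\Pi_M^*,\Pi_{\mathrm B})$. In the worst case, PLS matches the optimal approximation up to a factor $1+o(1)$ whenever $M/d\to0$ or $M/d\to\infty$.

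## 3 A Heat Flow from PLS to the Optimal Approximation

The measures $\pi_t$ in (1) connect the two arguments of (2). Write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments under $\pi_t$. Call a loss *regular* if it is smooth and its derivatives of every positive order are bounded. For regular losses, differentiating twice in $t$ gives
$$\mathcal E(c)=\frac14\int_0^{\sigma^2}(\sigma^2-t)\Big\{\mathrm{Var}_t\Big(\sum_nc_{n,t}''(f_n)\Big)-\sum_n\mathbb E_tc_{n,t}^{(4)}(f_n)+\sum_n\mathbb E_0c_{n,t}^{(4)}(f_n)\Big\}dt.\tag{4}$$
For a piecewise linear loss, $\sum_nc_{n,t}''(f_n)$ is a weighted count of the fitted values near a kink. Its variance involves correlations between distant inputs, which are hard to estimate for arbitrary losses. The next lemma avoids them.

**Lemma 1.** *Let $V$ be a potential of the form (1) with regular convex losses. Let $S$ be a symmetric $M\times M$ matrix, and write $\Delta_SG=\mathrm{tr}(S\nabla^2G)$. Under the measure proportional to $e^{-V}$,*
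$$\mathrm{Var}(\Delta_SV)-\mathbb E\,\Delta_S\Delta_SV\le2\,\mathbb E\,\mathrm{tr}\big((S\nabla^2V)^2\big).\tag{5}$$

To apply it, we need a covariance on the retained features that has constant pointwise variance, as the discarded part does.

**Proposition 2.** *Let $c\in\mathcal C$ be regular. If $S$ is symmetric and $a_n^\top Sa_n=s^2>0$ for all $n$, then*
$$\mathcal E(c)\le\frac14\int_0^{\sigma^2}(\sigma^2-t)\Big\{\frac2{s^4}\,\mathbb E_t\,\mathrm{tr}\big((S\nabla^2V_t)^2\big)+\sum_n\mathbb E_0c_{n,t}^{(4)}(f_n)\Big\}dt.\tag{6}$$

In the trace, a pair of inputs has weight $(a_n^\top Sa_{n'})^2$. We are free to choose $S$ so that this weight decays quickly with distance. It then suffices to bound the posterior densities of one or two function values.

## 4 Sharp Rates and Connections to Previous Results

### 4.1 Assumptions and Notations

Let $\nu$ be uniform on the torus $(\mathbb R/\mathbb Z)^D$, and let $x_1,\dots,x_N$ be independent with law $\nu$. Let $k$ be stationary, so that $(b_j)_{j\in\mathbb Z^D}$ is the real Fourier basis. We assume that $\lambda_j$ is a non-increasing function of $|j|$ and that
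$$\lambda_j^2\asymp(1+|j|)^{-D-2\alpha},\qquad\alpha>\max(1,D/2).\tag{7}$$
The condition $\alpha>D/2$ is exactly $\sum_j\lambda_j<\infty$. The periodised Matérn kernel of order $l+1/2$, $l\ge0$, satisfies (7) with $\alpha=2l+1+D/2$.

We retain complete frequency shells, so $J$ is the set of lattice points in a centred ball, and we assume $M=|J|\le N$. With $\beta=\alpha/D>1/2$, the discarded variance is $\sigma^2\asymp M^{-2\beta}$ at every point. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$ and $D$, and $N$ is always sufficiently large.

Set $d=N^{1/(1+\beta)}$. Let $L=\log(2+M/d)$ if $D=1$, and $L=1$ if $D\ge2$. Our rate is
$$\varepsilon_{N,M}=\begin{cases}d\,(d/M)^{\beta},&M\le d,\\[2pt] L\,d\,(d/M)^{4\beta}+d^{1-\beta}(d/M)^{3\beta},&M>d.\end{cases}\tag{8}$$

### 4.2 The Worst-Case Cost of Projection

**Theorem 3.** *Under the assumptions of Section 4.1, uniformly in $M$,*
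$$\mathbb E_{x_{1:N}}\Big[\sup_{c\in\mathcal C}\mathrm{KL}(\Pi_\infty,\Pi_M^*)\Big]\asymp\varepsilon_{N,M}.$$

The three expressions in (8) have orders $NR_M^{1/2}$, $LN^4R_M^2/d^3$ and $N^2R_M^{3/2}/d$. The third overtakes the second near $M=d^2$, up to the logarithm, and this point is below $N$ when $\beta>1$. For comparison, the right side of (3) has order $d^2(d/M)^{2\beta}$.

To see where $d$ comes from, add to $f$ a bump of height $d^{-\beta}$ on a set of volume $1/d$. Its Cameron–Martin norm is of order one. It changes the loss by at most $Nd^{-1-\beta}=1$ in order of magnitude. A Lipschitz loss therefore cannot hold $f(x)$ closer to a kink than $d^{-\beta}$. The first transition in (8) occurs when the discarded standard deviation $\sigma$ reaches this scale.

### 4.3 Models That Attain the Bound

**Theorem 4.** *Consider either of the following models.*

*(a) Quantile regression with zero responses: $c_n(t)=\max(3t/4,-t/4)$.*

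*(b) The Bayesian support vector machine, with $\beta>1$: $c_n(t)=(1-y_nt)_+$, where the labels $y_n\in\{\pm1\}$ are independent of each other and of the inputs, and $\mathbb P(y_n=1)=3/4$.*

*There is $b>0$ such that, with probability at least $1-\exp(-N^b)$, we have $\mathrm{KL}(\Pi_\infty,\Pi_M^*)\gtrsim\varepsilon_{N,M}$ simultaneously for all $M$.*

In (b), the expected loss is minimised at $f\equiv1$, which is a kink of the hinge loss (cf. Lin, 2002). Label noise thus holds the posterior as close to a kink as any Lipschitz loss can.

**Corollary 5.** *Along a sequence $M=M_N$, the worst-case excess in Theorem 3 tends to zero if and only if $M/M_{\mathrm{crit}}\to\infty$, where*
$$M_{\mathrm{crit}}=N^{\frac{4\beta+1}{4\beta(\beta+1)}}\times\begin{cases}(\log N)^{1/(4\beta)},&D=1,\\1,&D\ge2.\end{cases}$$

The exponent is below one exactly when $\beta>1/2$, which is the condition for the prior to live on the reproducing kernel Hilbert space. Hence $o(N)$ features always suffice in our setting, whereas (3) gives this only for $\beta>1$. Table 1 lists some examples.

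| $D$ | Matérn order of $k$ | $\beta$ | sufficient by (3) | necessary and sufficient |
|---|---|---|---|---|
| 1 | 1/2 | 3/2 | $N^{2/3}$ | $N^{7/15}(\log N)^{1/6}$ |
| 1 | 3/2 | 7/2 | $N^{2/7}$ | $N^{5/21}(\log N)^{1/14}$ |
| 2 | 1/2 | 1 | $N$ | $N^{5/8}$ |
| 2 | 3/2 | 2 | $N^{1/2}$ | $N^{3/8}$ |
| 4 | 1/2 | 3/4 | $N^{4/3}$ | $N^{16/21}$ |

*Table 1: The order that $M$ must exceed for the worst-case excess to vanish.*

The lower bound also limits the budget $M=N^{1/(3l+3)+\epsilon}$ that Wild et al. (2025, Section 5.3) suggest for Matérn kernels. That calculation holds $\kappa$ fixed as $N$ grows, and it does not extend to sums of $N$ losses. For $D=1$ and small $\epsilon$, this budget is below $d$, and Theorem 4 shows that the excess for the support vector machine grows faster than $N^{1/3}$.

### 4.4 Distance to the Bayes Posterior

The excess should be judged against the error that every member of the variational family incurs.

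**Proposition 6.** *Under the assumptions of Section 4.1,*
$$\mathbb E_{x_{1:N}}\sup_{c\in\mathcal C}\mathrm{KL}(\Pi_\infty,\Pi_{\mathrm B})\asymp\mathbb E_{x_{1:N}}\sup_{c\in\mathcal C}\mathrm{KL}(\Pi_M^*,\Pi_{\mathrm B})\asymp N^2M^{-1-2\beta}.$$
*The ratio of the two expectations tends to one if $M/d\to0$ or $M/d\to\infty$.*

Both approximations therefore converge to the posterior, in this worst-case sense, exactly when $M\gg N^{2/(1+2\beta)}$. The bound (3) is too large by a factor of order $M$ to give this comparison.

### 4.5 Related Approaches

The closest earlier result is (3), and we know of no earlier lower bound for (2) over this class. For Gaussian likelihoods, Burt et al. (2019, 2020) give upper and lower bounds on the number of inducing features, and Nieman et al. (2022) give contraction rates. Xun (2026) determines the minimax divergence over an ellipsoid of responses. For these likelihoods the excess (2) is zero (Wild et al., 2025, Lemma 4), so the effect studied here does not arise. Wenzel et al. (2017) develop sparse variational algorithms for the Bayesian support vector machine.

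Approximations that keep the conditional prior are also used in inverse problems. Zahm et al. (2022), Cui and Tong (2022) and Baptista et al. (2026) bound their distance to the posterior, in particular through functional inequalities for the prior. The Gaussian concentration step in Proposition 6 is of the same kind. Theorems 3 and 4 instead need the local behaviour of the posterior near the kinks.

The tools behind Lemma 1 are classical: the inequality of Brascamp and Lieb (1976) and the integrated Bochner identity (see Bakry et al., 2014). The variance lower bound in Appendix D starts from a Cramér–Rao argument.

## 5 Conclusion

For sums of convex Lipschitz losses, the guarantee for PLS improves from $N^2R_M$ to the rate (8), and no further. The limit is reached by an ordinary classification model. For the hinge and quantile losses, $c_{n,\sigma^2}$ has a closed form, so the excess can be removed by using it in place of $c_n$.

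Our analysis uses exact eigenfunctions and ignores time discretisation, as does that of Wild et al. (2025). It also uses the torus to construct the matrix $S$. Domains with boundary and non-uniform inputs are not covered.

## Appendix A. Technical Background

### A.1 Log-Concave Measures

Let $V$ be as in Lemma 1. For a vector field $w$, set $\mathcal Dw=\langle w,\nabla V\rangle-\operatorname{div}w$. Suppose that $w$ is $C^1$, that $G$ is locally Lipschitz, and that both grow at most polynomially along with their first derivatives. Then
$$\mathbb E[G\,\mathcal Dw]=\mathbb E\langle\nabla G,w\rangle,\tag{9}$$
$$\mathbb E(\mathcal Dw)^2=\mathbb E\,\mathrm{tr}\big((\nabla w)^2\big)+\mathbb E\langle w,\nabla^2Vw\rangle,\tag{10}$$
$$\mathrm{Var}(G)\le\mathbb E\langle\nabla G,(\nabla^2V)^{-1}\nabla G\rangle.\tag{11}$$
These are integration by parts, the Bochner identity and the Brascamp–Lieb inequality. Identity (10) follows from two applications of (9) and $\partial_i\mathcal Dw=\mathcal D\partial_iw+(\nabla^2Vw)_i$, after mollifying $w$. In particular, $\mathbb E\,\mathcal Dw=0$. For $1$-Lipschitz losses, $\mathbb E\nabla V=0$ and (11) give
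$$\mathbb Eu=-\sum_nv_na_n\ \text{ for some }v\in[-1,1]^N,\qquad\mathrm{Cov}(u)\preceq I.\tag{12}$$

For $c\in\mathcal C$ and $t>0$, the losses $c_{n,t}$ are regular, convex and $1$-Lipschitz, with
$$0\le c_{n,t}-c_n\le\sqrt t,\qquad\int c_{n,t}''\le2,\qquad c_{n,t}''\le t^{-1/2}.\tag{13}$$
Thus $g:=V_{\sigma^2}-V_0$ takes values in $[0,N\sigma]$, and
$$\mathcal E(c)=\mathbb E_0g+\log\mathbb E_0e^{-g}\le N\sigma.\tag{14}$$
This formula also shows that $\mathcal E$ is continuous under uniform convergence of the losses.

### A.2 Balanced Samples

A trigonometric polynomial has *degree at most $q$* if its frequencies satisfy $|j|_\infty\le q$. Distances on the torus are taken in the maximum norm.

Partition the torus into cubic *cells* of side $1/\lceil Bd^{1/D}\rceil$, where $B$ is a large constant. Draw labels as in Theorem 4(b); outside that model they are only auxiliary. Call the sample *balanced* if, for each cell and each label, the number of observations is within a factor $1\pm1/B$ of its mean. These means have order $N/d$, a positive power of $N$. By Chernoff's bound, the sample is balanced with probability at least $1-\exp(-N^b)$ for some $b>0$.

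We need a Marcinkiewicz–Zygmund estimate. On an interval $I$,
$$\sup_I|P|\le|I|^{-1}\int_I|P|+\int_I|P'|.\tag{15}$$
Apply this in each coordinate, and use Bernstein's inequality $\|\partial_iP\|_1\le2\pi q\|P\|_1$ for polynomials of degree $q$ (Zygmund, 2002). For degree at most $d^{1/D}$, summing over cells gives $\sum_I|I|\sup_I|P|\le(1+2\pi/B)^D\|P\|_1$. Taking $P=\partial_ip$ yields
$$\sum_I|I|\operatorname{osc}_Ip\le\frac{2\pi D}B\Big(1+\frac{2\pi}B\Big)^D\|p\|_1.$$
Hence, for a large fixed $B$, every balanced sample satisfies
$$\Big|\frac1N\sum_{n:\,y_n=y}\chi(p(x_n))-\mathbb P(y_1=y)\int\chi(p)\,d\nu\Big|\le\frac{\|p\|_1}{100}.\tag{16}$$
This holds for both labels $y$, all $p$ of degree at most $d^{1/D}$, and all $1$-Lipschitz $\chi$ with $\chi(0)=0$. In particular, $\sum_n|p(x_n)|\asymp N\|p\|_1$.

### A.3 Local Perturbations

In this subsection the sample is balanced and $M\ge d/K_0$, where the constant $K_0\ge1$ is fixed in Appendix D.1. Choose an integer $m\asymp d^{1/D}$ with $4\le2m\le d^{1/D}$ such that $J$ contains all $j$ with $|j|_\infty\le2m$. Put $s=m^{-\alpha}$. Then
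$$m^D\asymp Ns\asymp d,\qquad\frac\sigma s\asymp\Big(\frac dM\Big)^\beta\lesssim1,\qquad\varepsilon_{N,M}\asymp\frac{LN\sigma^4}{s^3}+\frac{N\sigma^3}s.\tag{17}$$

Consider the normalised Fejér kernels and their Fourier coefficients,
$$\rho_q(x)=\prod_{i=1}^D\Big(\frac{\sin\pi qx_i}{q\sin\pi x_i}\Big)^2,\qquad\widehat\rho_q(j)=q^{-D}\prod_{i=1}^D\Big(1-\frac{|j_i|}q\Big)_+.$$
For $q\ge m$, each factor of $\rho_q$ is at most $\min\{1,(2m|x_i|)^{-2}\}$. Summing over cells gives
$$\sup_x\sum_n\rho_q(x-x_n)\lesssim N/m^D\asymp1/s\qquad(q\ge m).\tag{18}$$

Write $\rho=\rho_m$, $\rho_{nn'}=\rho(x_n-x_{n'})$ and $\delta_{nn'}=\min(1,m|x_n-x_{n'}|)$. Let $S$ be the diagonal matrix with entries $s^2\widehat\rho(j)/\lambda_j^2$. Then
$$S\succeq0,\qquad\|S\|\lesssim1,\qquad\operatorname{rank}S\lesssim d,\qquad a_n^\top Sa_{n'}=s^2\rho_{nn'}.\tag{19}$$

Call $h\in\mathbb R^M$ *admissible* if $|h|+\sum_n|f_h(x_n)|\lesssim1$. This holds whenever $f_h$ has degree at most $2m$ and $|f_h|\le s\rho(\cdot-x)+s\rho(\cdot-x')$ for some $x,x'$. Indeed, $|h|^2\lesssim m^{D+2\alpha}\|f_h\|_2^2\lesssim1$, and (18) bounds the sum. We use two families of admissible directions.

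The first is $h_n=Sa_n/s$, for which $f_{h_n}=s\rho(\cdot-x_n)$.

The second is $h_{nn'}$, defined for $x_n\ne x_{n'}$ so that
$$f_{h_{nn'}}(x_n)=0,\qquad|f_{h_{nn'}}(x_{n'})|\asymp s\delta_{nn'}.\tag{20}$$
If $|x_n-x_{n'}|\le1/(4m)$, take $f_{h_{nn'}}(x)=s\rho(x-x_{n'})\sin(2\pi m(x-x_n)_i)$, where $i$ is a coordinate realising the distance. Otherwise $\rho_{nn'}\le0.9$, and we take $h_{nn'}=h_{n'}-\rho_{nn'}h_n$.

**Lemma 7.** *Let $V$ be a potential of the form (1) with regular losses in $\mathcal C$, and take expectations under the measure proportional to $e^{-V}$.*

*(i) Let $h$ be admissible with $f_h(x)\ne0$. If $\chi\ge0$ is integrable on $\mathbb R$ and $\zeta\ge0$ is constant along lines parallel to $h$, then*
$$\mathbb E\big[\chi(f_u(x))\{1+(\partial_hV)^2\}\zeta\big]\lesssim\frac{\int\chi}{|f_h(x)|}\,\mathbb E\zeta.$$

*(ii) Let $r\le2$, and let $h^1,\dots,h^r$ be admissible. Let $X_1,\dots,X_r$ be affine functions of $u$ with $\partial_{h^j}X_i=\mathbf 1\{i=j\}$ and $\mathbb E|X_i|\lesssim1$. Then the density of $X=(X_1,\dots,X_r)$ is $\gtrsim1$ on $[-1,1]^r$.*

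**Proof.** (i) Condition on a line $u+\mathbb Rh$. The coordinate along it has density $\mu\propto e^{-v}$, where $v(t)=V(u+th)$. For $|t'|\le1$,
$$|v'(t+t')-v'(t)|\le|h|^2+2\sum_n|f_h(x_n)|\le C.$$
Therefore
$$1\ge\mu(t)e^{-C}\int_{-1}^1e^{-t'v'(t)}dt'\gtrsim\mu(t)\{1+v'(t)^2\}.$$
Integrate $\chi(f_u(x)+tf_h(x))$ against this bound, and average over the lines.

(ii) By (12), $\mathbb E\langle u,h^i\rangle^2\lesssim1$. So for a large constant $C$, the event
$$\mathcal A=\{|X_i|\le C\text{ and }|\langle u,h^i\rangle|\le C\text{ for all }i\}$$
has probability at least $1/2$. For $u\in\mathcal A$ and $t\in[-C-1,C+1]^r$, admissibility gives $V(u+\sum_it_ih^i)\le V(u)+C'$. Changing variables, every Borel set $E\subset[-1,1]^r$ satisfies
$$\mathbb P(X\in E)\ge e^{-C'}\,\mathbb P(\mathcal A\cap\{X+t\in E\}).$$
Integrating over $t$ gives $(2C+2)^r\,\mathbb P(X\in E)\ge e^{-C'}|E|/2$. ∎

## Appendix B. The Heat Flow Bound

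### B.1 Proof of Lemma 1

Put $w=S\nabla V$ and $G=\langle\nabla V,S\nabla V\rangle$, so that $\Delta_SV=G-\mathcal Dw$. Let
$$T=\mathbb E\,\mathrm{tr}\big((S\nabla^2V)^2\big),\qquad Q=\mathbb E\langle w,\nabla^2Vw\rangle.$$
Since $\nabla G=2\nabla^2Vw$, equations (9)–(11) give
$$\mathrm{Cov}(G,\mathcal Dw)=2Q,\qquad\mathrm{Var}(\mathcal Dw)=T+Q,\qquad\mathrm{Var}(G)\le4Q.$$
Two integrations by parts give $\mathbb E\Delta_S\Delta_SV=\mathbb E\langle\nabla\Delta_SV,w\rangle=\mathrm{Cov}(\Delta_SV,\mathcal Dw)$. The left side of (5) is therefore
$$\mathrm{Cov}(G-\mathcal Dw,\,G-2\mathcal Dw)=\mathrm{Var}(G)-6Q+2(T+Q)\le2T.\qquad∎$$

### B.2 Proof of Proposition 2

Let $\mathcal K(t)=\mathrm{KL}(\pi_0,\pi_t)$, and denote derivatives of $V_t$ in $t$ by dots. Then
$$\mathcal K'(t)=\mathbb E_0\dot V_t-\mathbb E_t\dot V_t,\qquad\mathcal K''(t)=\mathrm{Var}_t(\dot V_t)-\mathbb E_t\ddot V_t+\mathbb E_0\ddot V_t,$$
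and $\mathcal K(0)=\mathcal K'(0)=0$. By the heat equation, $\dot V_t=\frac12\sum_nc_{n,t}''(f_n)$ and $\ddot V_t=\frac14\sum_nc_{n,t}^{(4)}(f_n)$. Taylor's formula gives (4).

Now $\Delta_SV_t=\mathrm{tr}\,S+s^2\sum_nc_{n,t}''(f_n)$ and $\Delta_S\Delta_SV_t=s^4\sum_nc_{n,t}^{(4)}(f_n)$. Applying Lemma 1 to the first two terms of (4) gives (6). ∎

## Appendix C. Proof of Theorem 3

The lower bound follows from Theorem 4(a). For $M\le d$, the upper bound is (14), since $N\sigma\asymp d(d/M)^\beta$.

Let $M>d$. By (14), unbalanced samples contribute $O(N\exp(-N^b))$ to the expectation. This is negligible, because $\varepsilon_{N,M}$ is at least a fixed negative power of $N$. We may thus assume that the sample is balanced and, by continuity, that $c$ is regular. We apply Proposition 2 with the matrix $S$ of (19).

For the last term in (6), integrate by parts twice along $h_n$:
$$\mathbb E_0c_{n,t}^{(4)}(f_n)=s^{-2}\,\mathbb E_0\big[c_{n,t}''(f_n)\{(\partial_{h_n}V_0)^2-\partial_{h_n}^2V_0\}\big]\lesssim s^{-3}.$$
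The inequality uses $\partial_{h_n}^2V_0\ge0$, Lemma 7(i) and (13).

For the trace, we have
$$\mathrm{tr}\big((S\nabla^2V_t)^2\big)=\mathrm{tr}\,S^2+2s^2\sum_n|h_n|^2c_{n,t}''(f_n)+s^4\sum_{n,n'}\rho_{nn'}^2c_{n,t}''(f_n)c_{n',t}''(f_{n'}).$$
Lemma 7(i) gives $\mathbb E_tc_{n,t}''(f_n)\lesssim1/s$, so the first two terms have expectation $\lesssim d+Ns\asymp Ns$. For the third, either use $c_{n',t}''\le t^{-1/2}$, or apply Lemma 7(i) along $h_{nn'}$ with $\zeta=c_{n,t}''(f_n)$. By (20), this gives
$$\mathbb E_t\big[c_{n,t}''(f_n)c_{n',t}''(f_{n'})\big]\lesssim\frac1s\min\Big\{\frac1{\sqrt t},\frac1{s\delta_{nn'}}\Big\}.$$
Integrating over $t$, we obtain a bound that does not depend on $c$:
$$\mathcal E(c)\lesssim\frac{N\sigma^4}{s^3}+\frac{\sigma^3}s\sum_{n,n'}\rho_{nn'}^2\min\Big\{1,\frac\sigma{s\delta_{nn'}}\Big\}.\tag{21}$$

The terms with $n=n'$ contribute $N\sigma^3/s$. For $n\ne n'$, the difference $x_n-x_{n'}$ is uniform, so the expected summand is at most
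$$\frac\sigma s\int\rho^2d\nu+\int_{|x|\le1/m}\min\Big\{1,\frac\sigma{sm|x|}\Big\}dx\lesssim\frac{L\sigma}{sm^D}.$$
These terms contribute $\lesssim LN^2\sigma^4/(s^2m^D)\asymp LN\sigma^4/s^3$. The result follows from (17). ∎

## Appendix D. Proof of Theorem 4

Fix a balanced sample. Let $f^\circ=0$ in model (a) and $f^\circ=1$ in model (b). Let $u^\circ$ be the coefficient vector of this constant function, so that $|u^\circ|\lesssim1$. Write $z=f_u-f^\circ$ and $z_n=z(x_n)$.

Define the *one-kink losses* $\tilde c_n(z)=\omega_n|z|+\gamma_nz$ by
$$(\omega_n,\gamma_n)=\begin{cases}(1/2,\,1/4)&\text{in (a)},\\(1/2,\,-1/2)&\text{in (b), if }y_n=1,\\(0,\,1)&\text{in (b), if }y_n=-1.\end{cases}$$
Then $c_n(f^\circ+z)-c_n(f^\circ)=\tilde c_n(z)$, except that the last case has the extra term $(-2-z)_+$. In both models, the average of $\tilde c_n(z)$ over the label is at least $|z|/4$. So (16) gives, for all $p$ of degree at most $d^{1/D}$,
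$$\sum_n\tilde c_n(p(x_n))\ge N\|p\|_1/5.\tag{22}$$
Also, $\sum_n\gamma_n=N/4$ in (a), and $\sum_n\gamma_n\le-N/10$ in (b).

### D.1 The Case $M\le d/K_0$

Here we work with the original losses. For large $K_0$, every $f_u$ has degree at most $d^{1/D}$. By convexity and integration by parts,
$$\mathbb E_0V_0(u)-V_0(u^\circ)\le\mathbb E_0\langle u-u^\circ,\nabla V_0\rangle=M.$$
With (16) and (22), this gives $\mathbb E_0|u|^2+\sum_n\mathbb E_0|z_n|\lesssim M$.

Let $h$ satisfy $f_h\equiv1$, and set
$$Y=\partial_hV_{\sigma^2}=\langle u,h\rangle+\sum_nc_{n,\sigma^2}'(f_n).$$
We have $c_{n,\sigma^2}'(f^\circ)=\gamma_n$ in (a), and $c_{n,\sigma^2}'(f^\circ)\le\gamma_n$ in (b). By (13),
$$|\mathbb E_0Y|\ge N/10-CM/\sigma-C\sqrt M.$$
Since $M/\sigma\asymp M^{1+\beta}\le NK_0^{-1-\beta}$, we can fix $K_0$ so that $|\mathbb E_0Y|\ge N/20$.

Next, $\partial_h^2V_{\sigma^2}\le\Lambda:=|h|^2+N/\sigma\lesssim N/\sigma$. Hence $V_{\sigma^2}(u-th)\le V_{\sigma^2}(u)-tY+\Lambda t^2/2$. Exponentiating and integrating gives $\mathbb E_{\sigma^2}e^{tY}\le e^{\Lambda t^2/2}$ for all real $t$. By the Donsker–Varadhan inequality,
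$$\mathcal E(c)\ge\sup_t\{t\,\mathbb E_0Y-\Lambda t^2/2\}=\frac{(\mathbb E_0Y)^2}{2\Lambda}\gtrsim N\sigma\asymp\varepsilon_{N,M}.$$

### D.2 The Case $M>d/K_0$

We use the notation of Appendix A.3. Let $\pi^\theta\propto e^{-V_0-\theta g}$. Taylor's formula for $\theta\mapsto\log\mathbb E_0e^{-\theta g}$ and (14) give
$$\mathcal E(c)=\int_0^1(1-\theta)\mathrm{Var}_{\pi^\theta}(g)\,d\theta\ge\frac18\inf_{1/2\le\theta\le1}\mathrm{Var}_{\pi^\theta}(g).\tag{23}$$
Fix $\theta\in[1/2,1]$. Steps 1–4 bound this variance for the one-kink losses. Step 5 transfers the bound to the hinge loss.

For the one-kink losses, $g=\sum_n\omega_n\psi(z_n)$, where
$$\psi=|\cdot|*\phi_{\sigma^2}-|\cdot|=\int_0^{\sigma^2}\phi_t\,dt.$$
We have $\psi(z)=\sigma\psi_1(z/\sigma)$ for a fixed positive continuous function $\psi_1$. Also $\int\psi=\sigma^2$ and $z\psi'(z)=-2|z|\Phi(-|z|/\sigma)$, where $\Phi$ is the standard normal distribution function.

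We keep $g$ fixed, but replace $\pi^\theta$ by the measure whose potential $V$ has the regular losses $\omega_nA(z_n)+\gamma_nz_n$, where
$$A=(1-\theta)\,|\cdot|*\phi_\eta+\theta\,|\cdot|*\phi_{\sigma^2},\qquad0<\eta\le\sigma^2.$$
All estimates will be uniform in $\eta$ and $\theta$. They pass to $\pi^\theta$ as $\eta\downarrow0$, because the potentials converge uniformly. We have
$$|z|\le A(z)\le|z|+\sigma,\qquad\int A''=2,\qquad\int z^2A''\le2\sigma^2,\qquad\psi\le2\sigma^2A''.\tag{24}$$
The last inequality follows from $A''\ge\phi_{\sigma^2}$ and from $\phi_t\le\sigma t^{-1/2}\phi_{\sigma^2}$ for $t\le\sigma^2$.

**Step 1: the posterior stays near the kink.** For an integer $q\ge m$, let $P_q$ project onto the coordinates $j\in J$ with $|j|_\infty\le q$. Split $z=p_q+r_q$, where $p_q=f_{P_q(u-u^\circ)}$ and $r_q=f_{(I-P_q)u}$. Let $\Gamma_q$ be the $N\times N$ matrix with entries $a_n^\top(I-P_q)a_{n'}$.

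On the band $2^iq<|j|_\infty\le2^{i+1}q$, we have $\lambda_j^2\lesssim(2^iq)^{-2\alpha}\widehat\rho_{2^{i+2}q}(j)$. In the semidefinite order, this band therefore contributes to $\Gamma_q$ at most a constant times $(2^iq)^{-2\alpha}\big(\rho_{2^{i+2}q}(x_n-x_{n'})\big)_{n,n'}$. The row sums (18) give $\|\Gamma_q\|\lesssim q^{-2\alpha}/s$. With $v$ as in (12), it follows that
$$|(I-P_q)\mathbb Eu|^2=v^\top\Gamma_qv\lesssim d\,(m/q)^{2\alpha},\tag{25}$$
$$\sum_n\mathbb E\,r_q(x_n)^2\le\mathrm{tr}\,\Gamma_q+|\Gamma_qv|^2\lesssim Nq^{-2\alpha}.\tag{26}$$

Take $w=P_m(u-u^\circ)$. By convexity, the Lipschitz property and (24),
$$\langle w,\nabla V\rangle\ge\tfrac12|w|^2-\tfrac12|u^\circ|^2+\sum_n\{\tilde c_n(p_m(x_n))-2|r_m(x_n)|-\sigma\}.$$
The left side has mean $\mathrm{tr}\,P_m\lesssim d$. Using (16), (22) and (26), we conclude that
$$\mathbb E|P_m(u-u^\circ)|^2\lesssim d,\qquad\mathbb E\|p_m\|_1\lesssim s,\qquad\sum_n\mathbb E|z_n|\lesssim Ns.\tag{27}$$
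At least $N/4$ indices therefore have both $\omega_n=1/2$ and $\mathbb E|z_n|\lesssim s$. Call them *good*. By Lemma 7(ii) with direction $h_n$, each good $z_n$ has density $\gtrsim1/s$ on $[-s,s]$.

**Step 2: dilating the low frequencies.** Let $q=Km$ for a large integer $K$, and take $w=P_q(u-u^\circ)$. By (9),
$$\mathrm{Cov}(g,\mathcal Dw)=\sum_n\omega_n\mathbb E[z_n\psi'(z_n)]-\sum_n\omega_n\mathbb E[r_q(x_n)\psi'(z_n)].$$
Every term of the first sum is non-positive. Each good index contributes at most $-C^{-1}\sigma^2/s$, because $\sigma\lesssim s$.

For the second sum, note that $r_q$ is constant along $h_n$. Integration by parts and Lemma 7(i) give
$$\big|\mathbb E[r_q(x_n)\psi'(z_n)]\big|=s^{-1}\big|\mathbb E[r_q(x_n)\psi(z_n)\partial_{h_n}V]\big|\lesssim\sigma^2s^{-2}\,\mathbb E|r_q(x_n)|.$$
By (26), the second sum is $O(K^{-\alpha}N\sigma^2/s)$, with a constant independent of $K$. Fix $K$ large enough that $|\mathrm{Cov}(g,\mathcal Dw)|\gtrsim N\sigma^2/s$.

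By (10),
$$\mathbb E(\mathcal Dw)^2=\mathrm{tr}\,P_q+\mathbb E|w|^2+\sum_n\omega_n\mathbb E[A''(z_n)p_q(x_n)^2].$$
The first two terms are $\lesssim d$, by (12), (25) and (27). For the third, use $p_q(x_n)^2\le2z_n^2+2r_q(x_n)^2$. Lemma 7(i), (24) and (26) bound it by a constant times $N\sigma^2/s+Ns\lesssim d$. The Cauchy–Schwarz inequality now gives
$$\mathrm{Var}(g)\gtrsim\frac{(N\sigma^2/s)^2}d\asymp\frac{N\sigma^4}{s^3}.\tag{28}$$

**Step 3: local fluctuations.** Let $\Psi$ be the odd primitive of $\psi$, so that $|\Psi|\le\sigma^2/2$. Now put
$$w=s^{-1}\sum_n\omega_n\Psi(z_n)h_n,\qquad H=s^{-2}\sum_n\omega_n\psi(z_n)a_na_n^\top,\qquad W=\langle w,\nabla V\rangle.$$
Then $\nabla w=SH$ and $\operatorname{div}w=g$, so that $\mathcal Dw=W-g$. Also $\nabla W=\nabla^2Vw+HS\nabla V$.

By (24), $0\preceq H\preceq2\sigma^2s^{-2}\nabla^2V$, and hence $H(\nabla^2V)^{-1}H\preceq2\sigma^2s^{-2}H$. Inequality (11) yields
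$$\mathrm{Var}(W)\le2\,\mathbb E\langle w,\nabla^2Vw\rangle+\frac{4\sigma^2}{s^2}\sum_n\omega_n\mathbb E\big[\psi(z_n)(\partial_{h_n}V)^2\big].$$
From (18) and (19), $|w|^2\lesssim N\sigma^4/s^3$ and $|f_w(x_n)|\lesssim\sigma^2/s$. Lemma 7(i) then shows that both terms are $\lesssim N\sigma^4/s^3$. By (28), $\mathrm{Var}(W)\lesssim\mathrm{Var}(g)$, and so $\mathbb E(\mathcal Dw)^2\lesssim\mathrm{Var}(g)$. Using (10),
$$\mathrm{Var}(g)\gtrsim\mathbb E\,\mathrm{tr}\big((SH)^2\big)=\sum_{n,n'}\omega_n\omega_{n'}\rho_{nn'}^2\,\mathbb E[\psi(z_n)\psi(z_{n'})].\tag{29}$$
All terms are non-negative. The good diagonal terms give $\mathrm{Var}(g)\gtrsim N\sigma^3/s$. Together with (28), this proves $\mathrm{Var}(g)\gtrsim\varepsilon_{N,M}$ when $D\ge2$.

**Step 4: the logarithm for $D=1$.** Put $\bar r=\mathbb Er_m$ and $p=p_m+\bar r$. Applying (25) to each dyadic band gives, for $i\le2$,
$$\|\bar r^{(i)}\|_2^2\lesssim\sum_{l\ge0}(2^lm)^{2i-1-2\alpha}\,m\,4^{-l\alpha}\lesssim m^{2i}s^2.$$
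With (27) and Bernstein's inequality, we get $\mathbb E\|p^{(i)}\|_1\lesssim m^is$ for $i\le2$. By (15) and Markov's inequality, at least half of the cells $I$ satisfy
$$\mathbb E\sup_I(|p|+|p'|/m)\lesssim s.$$
By (12) and $\alpha>1$, the centred function $z-p$ has pointwise standard deviation $\lesssim s$, and its increments have standard deviation $\lesssim sm|x-x'|$. For $x_n,x_{n'}$ in one of these cells, therefore,
$$\mathbb E|z_n|\lesssim s,\qquad\mathbb E|z_n-z_{n'}|\lesssim s\delta_{nn'}.$$

Within a cell, $\rho_{nn'}\ge1/2$ and $1-\rho_{nn'}\lesssim\delta_{nn'}$. If $x_n\ne x_{n'}$, Lemma 7(ii) applies with directions $h_n,h_{nn'}$ to
$$X_1=\frac{z_n}s,\qquad X_2=\frac{z_{n'}-\rho_{nn'}z_n}{f_{h_{nn'}}(x_{n'})}.$$
On the event $\{|X_1|\le\sigma/s,\ |X_2|\le\sigma/(s\delta_{nn'})\}$, both $|z_n|$ and $|z_{n'}|$ are $\lesssim\sigma$. Hence
$$\mathbb E[\psi(z_n)\psi(z_{n'})]\gtrsim\frac{\sigma^3}s\,\chi(|x_n-x_{n'}|),\qquad\chi(t)=\min\Big\{1,\frac\sigma{smt}\Big\}.$$
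If $x_n=x_{n'}$, the same bound follows using $X_1$ alone.

The cell $I$ contains $N_I\asymp N/m$ points with $\omega_n=1/2$. For $0<t\le|I|$, split $I$ into $\lceil|I|/t\rceil$ equal pieces. By the Cauchy–Schwarz inequality, at least $N_I^2t/(2|I|)$ ordered pairs of these points, including diagonal pairs, are within distance $t$. Integrating over the level sets of $\chi$ gives
$$\sum_{n,n'}\chi(|x_n-x_{n'}|)\ge\frac{N_I^2}{2|I|}\int_0^{|I|}\chi(t)\,dt\gtrsim\frac{N^2}{m^2}\cdot\frac{L\sigma}s,$$
where the sum is over these points. There are $\gtrsim m$ such cells, so (29) gives
$$\mathrm{Var}(g)\gtrsim\frac{LN^2\sigma^4}{ms^2}\asymp\frac{LN\sigma^4}{s^3}.$$
Thus $\mathrm{Var}(g)\gtrsim\varepsilon_{N,M}$ in every dimension. By (23), this proves (a).

**Step 5: the second kink of the hinge loss.** Let $\beta>1$, and take expectations under the one-kink measure $\pi^\theta$. We have $\|p_m\|_\infty\le(2m+1)^D\|p_m\|_1$ and $|(I-P_m)a_n|\lesssim s$. So (12), (25) and (27) give, for every $n$,
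$$\mathbb E|z_n|\lesssim ds+s(1+\sqrt d)\lesssim d^{1-\beta}.$$
Each $z_n$ has a log-concave law. Every log-concave real variable $X$ satisfies $\mathbb P(|X|>t)\le C\exp\{-t/(C\,\mathbb E|X|)\}$ for a universal constant $C$ (Borell, 1974). Both $d^{1-\beta}$ and $\sigma$ are at most a negative power of $N$. With $\xi$ standard Gaussian, the function
$$\Xi(u)=\sum_n\mathbb E_\xi(-2-z_n-\sigma\xi)_+$$
therefore satisfies $\mathbb E\,\Xi\le\exp(-N^{b'})$ for some $b'>0$.

Up to a common additive constant, the hinge potentials $V_0$ and $V_{\sigma^2}$ exceed their one-kink versions by amounts in $[0,\Xi]$. Consequently, the two versions of $\pi^\theta$ are within $O(\mathbb E\,\Xi)$ in total variation. The two versions of $g$ differ by at most $\Xi$, and both lie in $[0,N\sigma]$. The two variances thus differ by $O(N^2\,\mathbb E\,\Xi)=o(\varepsilon_{N,M})$. By (23), this proves (b). ∎

## Appendix E. Consequences

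### E.1 Proof of Corollary 5

If $M\le d$, then $\varepsilon_{N,M}\ge d$. For $M>d$, the term $Ld(d/M)^{4\beta}$ can tend to zero only if eventually $M\ge d^{1+1/(4\beta)}$. In that range, $L\asymp\log N$ when $D=1$, so this term tends to zero exactly when $M/M_{\mathrm{crit}}\to\infty$. In the same range, the other term in (8) is at most $d^{1/4-\beta}\to0$. ∎

### E.2 Proof of Proposition 6

Let $\Sigma$ be the covariance matrix of the discarded part at the inputs. For $\xi\sim\mathcal N(0,I_N)$, put $\ell_u(\xi)=\sum_nc_n(f_n+(\Sigma^{1/2}\xi)_n)$. Writing out the densities with respect to the prior gives
$$\mathrm{KL}(\Pi_\infty,\Pi_{\mathrm B})=\mathcal E(c)+\mathrm{KL}(\Pi_M^*,\Pi_{\mathrm B}),\qquad\mathrm{KL}(\Pi_M^*,\Pi_{\mathrm B})=\log\mathbb E_{\sigma^2}\mathbb E_\xi\,e^{\mathbb E_\xi\ell_u-\ell_u}.\tag{30}$$
The function $\ell_u$ is $\Theta$-Lipschitz, where $\Theta^2=\max_{v\in[-1,1]^N}v^\top\Sigma v$. Gaussian concentration bounds the last expression in (30) by $\Theta^2/2$. Equality holds for $c_n(t)=v_nt$ with a maximising $v$. Hence $\sup_c\mathrm{KL}(\Pi_M^*,\Pi_{\mathrm B})=\Theta^2/2$.

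By duality, $\Theta=\sup_f\sum_n|f(x_n)|$, where $f$ ranges over the functions $\sum_{j\notin J}\lambda_jt_jb_j$ with $\sum_jt_j^2\le1$. Let $\lambda_*\asymp M^{-1/2-\beta}$ be the largest discarded eigenvalue. Choosing $f$ to be $\lambda_*$ times its eigenfunction gives $\mathbb E\Theta\gtrsim N\lambda_*$.

Conversely, every such $f$ has $\|f\|_1\le\lambda_*$. Let $\epsilon_n$ be independent random signs. Symmetrisation and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb E\sup_f\Big|\sum_n\big(|f(x_n)|-\|f\|_1\big)\Big|^2\le16\,\mathbb E\sup_f\Big|\sum_n\epsilon_nf(x_n)\Big|^2=16N\sigma^2.$$
Since $M\le N$, we have $N\sigma^2\lesssim N^2\lambda_*^2$. Thus $\mathbb E\Theta^2\asymp N^2M^{-1-2\beta}=d(d/M)^{1+2\beta}$.

Finally,
$$\frac{\varepsilon_{N,M}}{d(d/M)^{1+2\beta}}=\begin{cases}(M/d)^{1+\beta},&M\le d,\\L(d/M)^{2\beta-1}+M^{1-\beta}/d,&M>d.\end{cases}$$
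Since $\beta>1/2$ and $M\le N$, this ratio is bounded, and it tends to zero if $M/d\to0$ or $M/d\to\infty$. Theorem 3 and (30) complete the proof. ∎
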